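\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,graphicx}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Tan}{Tan}
\DeclareMathOperator{\KL}{KL}

\title{Calibeating Beyond the Best Forecaster}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
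\maketitle

\begin{abstract}
Multi-calibeating asks a learner to match the refinement score of the best of $N$ external forecasters. It promises nothing more when different forecasters know different things. We study a stronger benchmark, the \emph{pooled refinement}: the refinement score of all forecasters combined, under the least favorable dependence consistent with their individual track records. Over $T$ rounds it can be smaller than every individual score by $\Omega(T)$, and it is asymptotically the smallest attainable benchmark that depends only on those records. We determine how fast it can be attained for any fixed number $K$ of outcomes, when each forecaster uses $m$ values. For bounded proper losses, an efficient algorithm has rate $O(\sqrt{T(m\log\log T+\log N)})$. Up to the iterated logarithm, this is already the optimal rate for ordinary multi-calibeating. For mixable losses we obtain the rate $\tilde O(T^{\frac{K-1}{2K-1}}(m+\log N)^{\frac{K}{2K-1}})$, and we prove that the exponent of $T$ is optimal for the Brier and log losses for every $K$.
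\end{abstract}

\section{Introduction}

The cumulative proper loss of a forecaster is the sum of its calibration error and its refinement score. Foster and Hart~\cite{FH23} showed that a learner with no knowledge of the domain can remove the first term online, and they called this \emph{calibeating}. The refinement score is therefore the part of the loss that reflects what the forecaster knows. Chen, Huang, Jordan and Luo~\cite{CHJL26} found the optimal rates for calibeating and for \emph{multi-calibeating}, in which the learner must match the smallest refinement score among $N$ forecasters. Their rates depend on $N$ only through $\log N$.

One usually consults several forecasters in order to combine what they know. If one is good at recognizing rainy days and another at recognizing dry days, a learner should do better than both. Multi-calibeating does not ask for this. The alternative in \cite{FH23,FH26} is to treat the whole profile of forecasts as a single forecast and calibeat it. With $m$ values per forecaster, this joint binning has $m^N$ bins, and the lower bounds of \cite{CHJL26} show that matching its refinement score takes exponentially many rounds.

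This paper asks how much of the forecasters' combined knowledge can be extracted at a cost logarithmic in $N$. The \emph{record} of a forecaster counts how often each of its forecasts was followed by each outcome. We show that a learner can extract everything that the $N$ records prove the forecasters to know together.

\subsection{Our Results}

The \emph{pooled refinement} $U_T$ is the largest refinement score that the joint binning can have, given the $N$ records. \emph{Pooled calibeating} asks for cumulative loss at most $U_T+o(T)$ on every sequence. In this overview and in Table~\ref{tab:main}, the number $K$ of outcomes is fixed and $D=m+\log N$.

\paragraph{Pooled refinement $=$ best record-based benchmark (Section~\ref{sec:benchmark}).}
The pooled refinement never exceeds the multi-calibeating benchmark. It can be smaller by $\Omega(T)$, already with two forecasters and two outcomes (Example~\ref{ex:gap}). Conversely, every loss guarantee that is a function of the records is at least $U_T-o(T)$ (Theorem~\ref{thm:best}).

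\paragraph{Pooling is almost free for bounded losses (Section~\ref{sec:bounded}).}
For every bounded proper loss, we attain $U_T$ at rate $O(\sqrt{T(m\log\log T+\log N)})$ (Theorem~\ref{thm:bounded}). The weaker benchmark already requires $\Omega(\sqrt{TD})$ for some of these losses. The main ingredient is a stability theorem: $U_T$ is Lipschitz in the \emph{largest} Hellinger-type perturbation of a single record, with a constant independent of $N$ and $m$ (Theorem~\ref{thm:stable}). The constant in the rate is exponential in $K$, and this is unavoidable (Theorem~\ref{thm:expK}).

\paragraph{The optimal exponent for mixable losses (Section~\ref{sec:mixable}).}
For every mixable proper loss, we attain $U_T$ at rate $\tilde O(T^{\frac{K-1}{2K-1}}D^{\frac{K}{2K-1}})$ (Theorem~\ref{thm:mixable}). For the Brier and log losses, the exponents $\frac13,\frac25,\frac37,\dots$ of $T$ are optimal, even for polynomially many forecasters with two values each (Theorem~\ref{thm:lower}). For binary outcomes the dependence on $D$ is optimal too. Thus the stronger benchmark rules out rates logarithmic in both $N$ and $T$, but the exponent stays below $\frac12$ for every $K$.

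\begin{table}[t]
\centering\small
\caption{Rates for fixed $K$, with $D=m+\log N$. The lower bound in the first row holds for some bounded loss and applies to both benchmarks. The last two rows assume $N\ge T^K$.}
\label{tab:main}
\resizebox{\textwidth}{!}{
\begin{tabular}{lllll}
\toprule
 & Best single forecaster & \multicolumn{3}{l}{Pooled refinement}\\
\cmidrule(l){3-5}
Loss class & \cite{CHJL26} & Joint binning \cite{FH23,CHJL26} & \textbf{This paper} & \\
\midrule
Bounded & $\Theta(\sqrt{TD})$ & $O(\sqrt{m^NT})$ & $O(\sqrt{T(m\log\log T+\log N)})$ & Thm.~\ref{thm:bounded}\\
Mixable & $O(\log N+m\log T)$ & $O(m^N\log T)$ & $\tilde O(T^{\frac{K-1}{2K-1}}D^{\frac{K}{2K-1}})$ & Thm.~\ref{thm:mixable}\\
~ - Brier, log & & & $\tilde\Omega(T^{\frac{K-1}{2K-1}})$ & Thm.~\ref{thm:lower}\\
~ - Brier, log, $K=2$ & & & $\Omega(T^{1/3}D^{2/3})$ & Thm.~\ref{thm:lower}\\
\bottomrule
\end{tabular}}
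\end{table}

\subsection{Related Work}

\paragraph{Calibeating.}
Lee, Noarov, Pai and Roth~\cite{LNPR22} obtained multi-calibeating with logarithmic dependence on $N$, and \cite{CHJL26} made the rates optimal. Later papers treat families of losses~\cite{FGM26,FH26} and improve the guarantees for simultaneous calibration~\cite{HTY26}. The benchmarks in this line of work are refinement scores of single forecasters or of joint binnings.

\paragraph{Robust aggregation.}
As a function of known distributions, our benchmark is not new. It is the robust value of de Oliveira, Ishii and Lin~\cite{dOIL26}, who study a decision maker that knows each information source but not their correlation. They characterize this value by decomposing the decision problem among the sources, and Lemma~\ref{lem:dual} is a form of their duality. They also show that it is the worst value of any signal that is more informative than every source in Blackwell's sense. For the log loss it corresponds to the minimum information principle~\cite{GT04} and to union information~\cite{BROJA14,GK14}. Guo, Li and Mu~\cite{GLM26} study a robust aggregation benchmark for calibrated forecasters and give no-regret algorithms for it. Our forecasters are arbitrary, and our contribution is the minimax rates with logarithmic dependence on $N$.

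\paragraph{Omniprediction and defensive forecasting.}
For $K=2$, a loss splits into threshold problems, each of which is best served by one source~\cite{dOIL26}. In that case Theorem~\ref{thm:bounded} can also be derived, up to logarithmic factors, from online omniprediction~\cite{OKK25}. Also for $K=2$, Okoroafor~\cite{Oko26} proves rates of the form $\tilde O(T^{1/3}\log^{2/3}|\mathcal H|)$ for swap-agnostic learning of a class $\mathcal H$. Like him, we pay for variance terms with the comparator's excess expected loss. For $K\ge3$ the threshold decomposition is unavailable, and most of our work goes into replacing it. Algorithm~\ref{alg:bounded} combines loss outcome indistinguishability~\cite{GHKRW23}, response-based approachability~\cite{BS15} and the Prod update~\cite{CMS07}. Algorithm~\ref{alg:mixable} is an instance of defensive forecasting~\cite{VTS05}. Our exponent agrees with the one suggested by the metric entropy of shallow threshold networks~\cite{Mak96,SX24}, and the lower bound uses the Radon representation familiar from that literature~\cite{OWSS20}.

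\section{Model}
\label{sec:model}

We use the protocol of \cite{CHJL26}. The $K\ge2$ outcomes are the basis vectors $e_1,\dots,e_K$, and $\Delta_K$ is their convex hull. In round $t\in[T]$ the learner sees $N$ external forecasts, predicts $p_t\in\Delta_K$, and then sees the outcome $y_t$. Its cumulative loss is $L_T=\sum_t\ell(p_t,y_t)$. Forecasts and outcomes are fixed in advance, and the learner may randomize.

Each forecaster uses at most $m$ distinct values (this is $|Q|$ in \cite{CHJL26}). We label these values by $[m]$, so the forecasts of round $t$ form a \emph{profile} $x_t\in[m]^N$. The learner knows $T$ and $m$, and we assume $T\ge16$ and $m,N\ge2$. For a vector $v$, we write $|v|$ for its $\ell_1$ norm and $v^{-k}$ for $v$ with coordinate $k$ set to zero. The symbols $\tilde O$, $\tilde\Omega$ and $\lesssim$ hide a factor $C(\log T)^C$, where $C$ depends only on $K$.

Let $\ell(p)$ be the vector with coordinates $\ell_k(p)=\ell(p,e_k)\in[0,\infty]$, assumed finite when $p$ has full support. With the convention $0\cdot\infty=0$, put
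\[
H(v)=\inf_{p\in\Delta_K}\ip{\ell(p)}{v},\qquad v\in\R^K_{\ge0}.
\]
The loss is \emph{proper} if $H(p)=\ip{\ell(p)}{p}$ on $\Delta_K$. It is \emph{bounded} if its values lie in $[0,1]$. It is \emph{$\eta$-mixable} if for every distribution over predictions $q$ there is a prediction $p$ with $e^{-\eta\ell_k(p)}\ge\E\, e^{-\eta\ell_k(q)}$ for all $k$. The Brier loss $\|p-y\|_2^2$ and the log loss are mixable.

All losses below are proper, and either bounded or mixable. The function $H$ is concave, positively homogeneous, superadditive and nondecreasing. It is also continuous: it is $1$-Lipschitz in $|\cdot|$ for bounded losses, and Lemma~\ref{lem:mix} covers mixable ones.

\begin{definition}
A \emph{table} is a map $\pi:[m]^N\to\R^K_{\ge0}$. Its \emph{mass}, \emph{refinement} and \emph{records} are
\[
|\pi|=\sum_x|\pi(x)|,\qquad R(\pi)=\sum_xH(\pi(x)),\qquad c^\pi_n(i)=\sum_{x:\,x_n=i}\pi(x)\quad(n\in[N],\ i\in[m]).
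\]
\end{definition}

A run of the protocol has records $c_n(i)=\sum_{t:\,x_{t,n}=i}y_t$. The $k$-th coordinate $c_n(i,k)$ counts the rounds in which forecaster $n$ said $i$ and outcome $k$ followed. The refinement score of forecaster $n$ is $R^{(n)}_T=\sum_iH(c_n(i))$, and the benchmark of multi-calibeating is $\min_nR_T^{(n)}$.

\begin{definition}[Pooled Calibeating]
The \emph{pooled refinement} of a run with records $c$ is
\[
U_T=\max\{R(\pi):c^\pi=c\}.
\]
A learner has \emph{pooled calibeating rate} $\alpha(T)$ if $\E L_T\le U_T+\alpha(T)$ on every sequence.
\end{definition}

Superadditivity gives $U_T\le\min_nR^{(n)}_T$, so pooled calibeating implies multi-calibeating at the same rate. The gap can be linear.

\begin{example}\label{ex:gap}
Take the Brier loss, and let half of the days be rainy. Forecaster 1 flags half of the rainy days and no dry day. Forecaster 2 flags half of the dry days and no rainy day. Then $R^{(1)}_T=R^{(2)}_T=T/3$. Only one table has these records, and $U_T=T/4$.

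Next take three equally frequent outcomes, and let forecaster $n\in\{1,2\}$ report whether the outcome is $n$. Again $R^{(1)}_T=R^{(2)}_T=T/3$, but now $U_T=0$.
\end{example}

\section{Pooled Refinement $=$ Best Record-Based Benchmark}
\label{sec:benchmark}

Fix the $m$ possible values of each forecaster. Its record then determines its loss, calibration error and refinement score under every scoring rule. No guarantee built from such quantities improves on $U_T$. The proof is in Appendix~\ref{app:benchmark}.

\begin{theorem}\label{thm:best}
Suppose some learner satisfies $\E L_T\le B_T(c)$ on every sequence, where $B_T$ is an arbitrary function of the records. For fixed $K,m,N$ and $\ell$, we have $B_T(c)\ge U_T-o(T)$ uniformly over sequences. If $B_T$ is concave on the records of tables of mass $T$, then $B_T(c)\ge U_T$ for all values of the parameters.
\end{theorem}

Both upper bounds use the dual description of $U_T$. For an arbitrary nonnegative array $b$, define $U(b)=\max\{R(\pi):c^\pi\le b\}$. For the records of a run, $U(c)=U_T$. Indeed, if $c^\pi\le c$, then for each outcome the leftover $c-c^\pi$ has the same total for all forecasters. It therefore consists of the records of some table, and adding that table to $\pi$ does not decrease $R$.

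A \emph{certificate} is an array of vectors $f_n(i)\in\R_{\ge0}^K$ whose sums $F(x)=\sum_nf_n(x_n)$ satisfy
\begin{equation}\label{eq:cert}
\ip{F(x)}{v}\ge H(v)\qquad\text{for all }x\in[m]^N\text{ and }v\in\R^K_{\ge0}.
\end{equation}
Its cost on a run is $\ip fc=\sum_t\ip{F(x_t)}{y_t}$.

\begin{lemma}\label{lem:dual}
The function $U$ is concave and nondecreasing, and $U(b+\zeta\mathbf 1)\to U(b)$ as $\zeta\downarrow0$. If all entries of $b$ are positive, every supergradient $f$ of $U$ at $b$ is a certificate with $\ip fb=U(b)$. For every $b\ge0$, $U(b)$ is the infimum of $\ip fb$ over certificates.
\end{lemma}

\begin{proof}
Concavity, monotonicity and positive homogeneity follow from the definition. The limit follows from compactness and the continuity of $H$. A supergradient satisfies $U(b')\le U(b)+\ip f{b'-b}$ for all $b'\ge0$. Taking $b'=0$ and $b'=2b$ gives $\ip fb=U(b)$, so $0\le U(b')\le\ip f{b'}$. Hence $f\ge0$. Taking for $b'$ the records of the table whose only nonzero row is $\pi(x)=v$ gives \eqref{eq:cert}.

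Every certificate satisfies $R(\pi)\le\ip f{c^\pi}\le\ip fb$ when $c^\pi\le b$. The supergradients at $b+\zeta\mathbf 1$ show that the infimum is $U(b)$.
\end{proof}

\section{Pooling Is Almost Free for Bounded Losses}
\label{sec:bounded}

A certificate has $NmK$ entries, so a covering argument over certificates gives a rate polynomial in $N$. This section removes that dependence. Put $\kappa=\min\{N,K2^K\}$.

\begin{theorem}\label{thm:bounded}
For every bounded proper loss, Algorithm~\ref{alg:bounded} has pooled calibeating rate
\[
O\Big(K\sqrt{\kappa\, T\,\big(m\log\log T+\log(NK)\big)}\Big).
\]
\end{theorem}

The algorithm produces distributions $\hat p_t$ whose simulated records are close to the true ones, forecaster by forecaster. The next theorem shows that the $N$ errors do not add up.

\begin{theorem}[Stability]\label{thm:stable}
Let $\ell$ be bounded, and let $c$ and $\tilde c$ be the records of two tables of mass $T$. With the convention $0/0=0$,
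\[
U(\tilde c)\le U(c)+4\sqrt{K\kappa T}\,\max_n\chi_n,\qquad\text{where}\quad
\chi_n^2=\sum_{i,k}\frac{(\tilde c_n(i,k)-c_n(i,k))_+^2}{\tilde c_n(i,k)+c_n(i,k)}.
\]
\end{theorem}

\begin{proof}
Let $b$ be a positive array, let $f$ be a supergradient of $U$ at $b$, and let $\pi$ attain $U(b)$. Write $\|f_n\|_b^2=\sum_{i,k}b_n(i,k)f_n(i,k)^2$. We first show that
\begin{equation}\label{eq:norm}
\sum_n\|f_n\|_b\le\sqrt{K\kappa|\pi|}.
\end{equation}
By Lemma~\ref{lem:dual}, both inequalities in $R(\pi)\le\ip f{c^\pi}\le\ip fb$ are equalities. So $c^\pi$ agrees with $b$ wherever $f$ is positive, and $\ip{F(x)}{\pi(x)}=H(\pi(x))$ for every $x$.

Consider a nonzero row $v=\pi(x)$, with support $A(x)\subseteq[K]$. We have $\ip{F(x)}{v^{-k}}\ge H(v^{-k})\ge H(v)-v_k$, and therefore
\begin{equation}\label{eq:Fk}
F_k(x)\le1\qquad\text{for }k\in A(x).
\end{equation}
Also, $x_n$ minimizes $\ip{f_n(i)}v$ over $i$. Otherwise, changing coordinate $n$ of $x$ would violate \eqref{eq:cert}.

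For each set $A$ that occurs as a support, fix one profile $x^A$ with that support. Let $\sigma_n=\max_A\max_{k\in A}f_n(x^A_n,k)$. By \eqref{eq:Fk}, $\sigma_n\le1$ and $\sum_n\sigma_n\le\sum_A|A|$, so $\sum_n\sigma_n\le\kappa$. For any row $v=\pi(x)$ with support $A$,
\[
v_kf_n(x_n,k)\le\ip{f_n(x_n)}v\le\ip{f_n(x^A_n)}v\le\sigma_n|v|.
\]
It follows that
\[
\|f_n\|_b^2=\sum_x\sum_{k\in A(x)}\pi(x)_kf_n(x_n,k)^2\le\sigma_n\tau_n,
\qquad\text{where}\quad\tau_n=\sum_x|\pi(x)|\sum_{k\in A(x)}f_n(x_n,k).
\]
By \eqref{eq:Fk} again, $\sum_n\tau_n\le K|\pi|$. Cauchy--Schwarz gives \eqref{eq:norm}.

Now put $a=(\tilde c-c)_+$ and $b^s=c+sa+\zeta\mathbf 1$, for $s\in[0,1]$ and $\zeta>0$. The function $s\mapsto U(b^s)$ is concave and Lipschitz. Almost everywhere, its derivative is $\ip{f}{a}$ for a supergradient $f$ at $b^s$. On entries where $a>0$, we have $b^s\ge s\tilde c\ge s(\tilde c+c)/2$. A table with $c^\pi\le b^s$ has mass at most $2T+mK\zeta$. By Cauchy--Schwarz and \eqref{eq:norm},
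\[
\ip fa\le\sum_n\|f_n\|_{b^s}\sqrt{2/s}\;\chi_n\le\sqrt{K\kappa(2T+mK\zeta)}\,\sqrt{2/s}\,\max_n\chi_n.
\]
Integrate over $s$, use $U(\tilde c)\le U(b^1)$, and let $\zeta\downarrow0$.
\end{proof}

Let $\mathcal Z$ be the closed convex hull of the loss vectors $\ell(p)$. For every $v\in\R^K$, the minimax theorem gives $\min_{z\in\mathcal Z}\max_k(z_k-v_k)=\max_{p\in\Delta_K}(H(p)-\ip vp)$. So there are $z\in\mathcal Z$ and $\hat p\in\Delta_K$ with
\begin{equation}\label{eq:saddle}
z_k-v_k\le H(\hat p)-\ip v{\hat p}\qquad\text{for all }k.
\end{equation}
Each round of Algorithm~\ref{alg:bounded} solves one such $K$-dimensional problem and performs $O(NK\log T)$ further arithmetic operations. For the Brier loss, solving \eqref{eq:saddle} amounts to a Euclidean projection onto $\Delta_K$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Pooled Calibeating by Matching Records}\label{alg:bounded}
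Set $\beta=T^{-1/2}$, $\Theta=\{0\}\cup\{2^{-j}:1\le j\le\log_2T\}$, $W_0=1$, and all $W_{n,k,i,\theta}=1$.\;
Maintain $W_{n,k}=\frac1{NK}\prod_{i\in[m]}\big(\frac1{|\Theta|}\sum_{\theta\in\Theta}W_{n,k,i,\theta}\big)$.\;
\For{$t=1$ \KwTo $T$}{
\tcp{prediction}
Let $\bar\theta_{n,k}$ be the mean of $\theta\in\Theta$ under weights proportional to $W_{n,k,x_{t,n},\theta}$.\;
Set $v_k=\sum_nW_{n,k}\bar\theta_{n,k}/(\beta W_0)$, and find $(z_t,\hat p_t)$ satisfying \eqref{eq:saddle}.\;
Draw $p_t$ from a distribution with $\E\,\ell_k(p_t)\le z_{t,k}+1/T$ for all $k$.\;
\tcp{update}
Multiply $W_0$ by $1+\beta(\ip{z_t}{y_t}-H(\hat p_t))$.\;
For all $n,k,\theta$, multiply $W_{n,k,x_{t,n},\theta}$ by $1+\theta(\hat p_{t,k}-y_{t,k})$.\;
}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
All weights stay positive. In round $t$, the total $W_0+\sum_{n,k}W_{n,k}$ changes by
\[
\beta W_0\big(\ip{z_t}{y_t}-H(\hat p_t)+\ip v{\hat p_t-y_t}\big),
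\]
which is nonpositive by \eqref{eq:saddle}. So at the end $W_0\le2$ and every $W_{n,k}\le2$. We use the inequality $\log(1+u)\ge u-u^2$, valid for $|u|\le\frac12$.

Let $\tilde c$ be the records of the table $\tilde\pi(x)=\sum_{t:\,x_t=x}\hat p_t$. The bound on $W_0$ and superadditivity give
\[
\E L_T\le1+\sum_t\ip{z_t}{y_t}\le1+2\sqrt T+\sum_tH(\hat p_t)\le1+2\sqrt T+U(\tilde c).
\]
Fix $n$ and $k$, and write $a_i=\tilde c_n(i,k)-c_n(i,k)$ and $s_i=\tilde c_n(i,k)+c_n(i,k)$. Since $(\hat p_{t,k}-y_{t,k})^2\le\hat p_{t,k}+y_{t,k}$, the bound on $W_{n,k}$ gives
\[
\sum_i(\theta_ia_i-\theta_i^2s_i)\le m\log|\Theta|+\log(2NK)\qquad\text{for all }\theta_1,\dots,\theta_m\in\Theta.
\]
Take $\theta_i$ to be the largest element of $\Theta$ not exceeding $(a_i)_+/(2s_i)$. If $\theta_i>0$, the $i$-th summand is at least $\frac3{16}a_i^2/s_i$. If $\theta_i=0$, then $(a_i)_+^2/s_i\le16s_i/T^2$, and $\sum_is_i\le2T$. Summing over $k$, we get $\chi_n^2=O(K(m\log\log T+\log(NK)))$. Theorem~\ref{thm:stable} completes the proof.
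\end{proof}

Some bounded proper losses have multi-calibeating rate $\Omega(\sqrt{T\log N}+\sqrt{mKT})$ \cite[Corollary~4.5]{CHJL26}. This lower bound carries over to pooled calibeating. For fixed $K$, Theorem~\ref{thm:bounded} is therefore optimal up to a factor $O(\sqrt{\log\log T})$. The next theorem, proved in Appendix~\ref{app:bounded}, shows that any bound $C_K\sqrt{T(m\log\log T+\log N)}$ must have $C_K=2^{\Omega(K)}$.

\begin{theorem}\label{thm:expK}
For $K\ge64$ and $T=2^{\lfloor K/16\rfloor}$, there is a bounded proper loss for which every learner has pooled calibeating rate at least $T/2$, with $m\le K$ and $N\le2^K$.
\end{theorem}

\section{The Optimal Exponent for Mixable Losses}
\label{sec:mixable}

For mixable losses, multi-calibeating has a logarithmic rate. The pooled benchmark behaves differently. Recall that $D=m+\log N$.

\begin{theorem}\label{thm:mixable}
For every $\eta$-mixable proper loss and $D\le T$, Algorithm~\ref{alg:mixable} has pooled calibeating rate
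\[
\tilde O\Big(\eta^{-1}\,T^{\frac{K-1}{2K-1}}D^{\frac K{2K-1}}\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Fix $K\ge2$, let $\ell$ be the Brier or the log loss, and let $T$ be sufficiently large.
\begin{enumerate}
\item[(a)] If $N\ge T^K$, every learner has pooled calibeating rate $\Omega\big((T/\log T)^{\frac{K-1}{2K-1}}\big)$, even for $m=2$.
\item[(b)] If $K=2$, $N\ge T$, and $D/T$ is below a small absolute constant, every learner has pooled calibeating rate $\Omega(T^{1/3}D^{2/3})$.
\end{enumerate}
\end{theorem}

We prove the upper bound in this section and the lower bound in Appendix~\ref{app:lower}.

Theorem~\ref{thm:mixable} can be combined with the guarantees of \cite{CHJL26}. By mixability, aggregating Algorithm~\ref{alg:mixable} with their multi-calibeating algorithm costs $(\log2)/\eta$, so one learner also keeps the logarithmic rate against the best single forecaster. For the Brier loss and any $\delta\in(0,1)$, their Theorem~5.1 tracks any reference algorithm with expected regret $O(\delta^2T)$, and has $\ell_2$-calibration error $\tilde O(\sqrt T+\delta^{1-K}\log\frac1\delta+\delta^2T)$ with high probability. For $K\ge3$, the choice $\delta=T^{-1/(K+1)}$ thus gives calibration error $\tilde O(T^{\frac{K-1}{K+1}})$ and adds $O(T^{\frac{K-1}{K+1}})$ to our rate.

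\subsection{Algorithm}

Multiply the loss by $\eta$, and then subtract $\ell_k(e_k)$ from $\ell_k$. The second step keeps the loss nonnegative and does not change $L_T-U_T$. So we may assume $\eta=1$ and $H(e_k)=0$. Set
\[
r=(D/T)^{\frac1{2K-1}},\qquad\lambda=r^{K-1},\qquad\eps=r^K,\qquad M=K(T+1),\qquad\iota=2+\log M.
\]
Then $\eps\ge1/T$, and the target rate is $\tilde O(T\eps)$, where $T\eps=D/\lambda$.

\paragraph{Forecasting against tests.}
The learner predicts on the fine grid $\cP=\{p\in\Delta_K:Mp\in\Z_{>0}^K\}$. A \emph{test} consists of an outcome $k$ and a betting rule. Given the past and $x_t$, the rule specifies a bet $b_t(p)\in[-1,1]$ for each candidate prediction $p\in\cP$. We write $b_t=b_t(p_t)$ and $\xi_t=p_t-y_t$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Pooled Calibeating for Mixable Losses}\label{alg:mixable}
Give each of the three families of tests below total weight $1/3$, spread uniformly.\;
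\For{$t=1$ \KwTo $T$}{
\tcp{prediction}
Observe $x_t$. Let $W(p,y)$ be the total weight after the update if $(p_t,y_t)=(p,y)$.\;
Draw $p_t$ from a distribution on $\cP$ that minimizes $\max_y\E_pW(p,y)$.\;
\tcp{update}
Multiply the weight of each test $(k,b)$ by $\exp(b_t\xi_{t,k}-b_t^2p_{t,k})$.\;
}
\end{algorithm}

\begin{lemma}\label{lem:tests}
With probability at least $1-1/T$, all tests simultaneously satisfy
\[
\sum_tb_t\xi_{t,k}\le\sum_tb_t^2p_{t,k}+\log(eT/\omega),
\]
where $\omega$ is the initial weight of the test.
\end{lemma}

\begin{proof}
Let $W$ be the current total weight. For $|b|\le1$ we have $\E_{y\sim p}e^{-by_k}\le\exp(p_k(b^2-b))$, so $\E_{y\sim p}W(p,y)\le W$. Every $v\in\Delta_K$ satisfies $v\le(1+1/T)p$ for some $p\in\cP$: pad the integers $\lfloor KTv_k\rfloor+1$ until they sum to $M$. By the minimax theorem, the expected total weight grows by a factor of at most $1+1/T$ per round. Its final expectation is at most $e$, and Markov's inequality gives the claim.
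\end{proof}

\paragraph{Cells and epochs.}
Partition $\cP$ into \emph{cells} according to the integers $\lfloor2r^{-1}\log(p_j/p_K)\rfloor$, $j<K$. There are $J\lesssim1/\lambda$ cells, and points of the same cell satisfy $e^{-r}p\le p'\le e^rp$. Predictions are not rounded to cells, which would cost about $Tr^2$. The cells are used only to define the tests.

Let $\Lambda=\log(6eKJT^2)\lesssim1$. Fix an outcome $k$ and a cell. Let $p_k^{\max}$ be the largest value of $p_k$ on the cell, and let $h=\lceil500\Lambda/p_k^{\max}\rceil$. Split the successive visits of $p_t$ to the cell into \emph{epochs} $j=0,1,2,\dots$, where epoch $j$ has $2^jh$ visits and the last epoch may be incomplete. The sum of $p_{t,k}$ over epoch $j$ is at most $\mu_j=2^jhp_k^{\max}$. In particular, summing over all cells,
\begin{equation}\label{eq:warm}
\sum_{t\text{ in an epoch }0}p_{t,k}\le J(500\Lambda+1)\lesssim1/\lambda.
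\end{equation}
For a sequence $a_t$, let $\overline{a_t}$ be its average over the epoch that precedes the epoch of $t$ in the cell of $p_t$. In epoch $0$, put $\overline{a_t}=0$. This operation depends on $k$.

\paragraph{The tests.}
Each of the following families contains the listed tests for every outcome $k$.
\begin{enumerate}
\item For each $n\in[N]$ and $\theta:[m]\to\{0,\frac1T,\dots,1\}$, bet $\theta(x_{t,n})-\overline{\theta(x_{t,n})}$.
\item Bet $(\lambda/\iota)\big(\overline{\ell_k(p_t)}-\ell_k(p_t)\big)$.
\item For each cell, $j\in[T]$ and sign, bet $\pm\sqrt{\Lambda/\mu_j}$ in epoch $j$ of that cell, and $0$ elsewhere.
\end{enumerate}
All bets lie in $[-1,1]$; for the second family this follows from Lemma~\ref{lem:mix}(b) below. No test involves more than one forecaster.

\subsection{Analysis: Proof of Theorem~\ref{thm:mixable}}

The convex function $\varphi(z)=e^{-z}-1+z\ge0$ satisfies
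\begin{equation}\label{eq:phi}
\varphi(z)\ge z^2/2\quad(z\le0),\qquad\qquad a|z|\le\varphi(z)+a^2\quad(z\in\R,\ 0\le a\le1).
\end{equation}
Appendix~\ref{app:mix} proves \eqref{eq:phi} and the following consequences of mixability.

\begin{lemma}\label{lem:mix}
Let $p\in\Delta_K$ have full support.
\begin{enumerate}
\item[(a)] If $u\in\R^K$ and $\ip uv\ge H(v)$ for all $v\ge0$, then $\sum_kp_k\,\varphi(u_k-\ell_k(p))\le\ip up-H(p)$.
\item[(b)] $\ell_k(p)\le\log(1/p_k)$. In particular, $H\le\log K$ on $\Delta_K$.
\item[(c)] $H$ is continuous. If $0\le v'\le v$ and $|v|\le1$, then $H(v)\le H(v')+\iota\max\{|v-v'|,1/T\}$.
\end{enumerate}
\end{lemma}

For a certificate $f$, define
\[
H_n(v)=\min_i\ip{f_n(i)}v,\qquad\gap(v)=\sum_nH_n(v)-H(v),\qquad g(x,p)=\ip{F(x)}p-H(p).
\]
Each $H_n$ is homogeneous and nondecreasing, and $0\le\gap(p)\le g(x,p)$. We call $g(x,p)$ the \emph{slack}.

\paragraph{Choosing a certificate.}
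We first find a nearly optimal certificate whose size is controlled independently of $N$.

\begin{lemma}\label{lem:regular}
For every run there are a certificate $f$ and weights $w_n>0$ with $\sum_nw_n\lesssim1$ such that:
\begin{enumerate}
\item[(a)] $\ip fc\le U_T+\tilde O(T\eps)$;
\item[(b)] $f_n(i,k)\le w_n/\lambda$ for all $n,i,k$;
\item[(c)] if $p\in\cP$ and $p_k\ge\max\{\eps,\gap(p)\}$, then $H_n(p)\le w_n$ and $H_n(p)-H_n(p^{-k})\le p_k^{1/K}w_n$ for all $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V_\tau$ be the compact set of $v\ge0$ with $|v|\le1$ whose nonzero coordinates are at least $\tau$. By Lemma~\ref{lem:dual}, some certificate $f^0$ has cost at most $U_T+1$. Among the arrays $0\le f^1\le f^0$ that satisfy \eqref{eq:cert} for all $v\in V_\eps$, choose one with the least sum of entries. Obtain $f$ from $f^1$ by adding $K\iota\eps$ to every entry of forecaster $1$. Zeroing the coordinates below $\eps$ moves any $v\in\Delta_K$ into $V_\eps$ and removes mass at most $K\eps$. So $f$ is a certificate by Lemma~\ref{lem:mix}(c), and (a) holds.

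\emph{Proof of (c).} Call $(v,k)$ \emph{nearly tight} if $v\in V_{1/M}$, $v_k\ge\eps$ and $\gap(v)\le K\iota v_k$. We prove the two inequalities of (c) for all nearly tight pairs. Group these pairs by $k$, by the support of $v$, and by the integers $\lfloor\log v_j\rfloor$ on the support. There are $\tilde O(1)$ groups, so it suffices to construct weights for one group and then sum over groups.

Fix a member $v^*$ of the group, and put $\sigma_n=eH_n(v^*)$ and $\rho=(v_k^*)^{1/K}$. Then $\sum_n\sigma_n\lesssim1$. Every member $v$ satisfies $H_n(v)\le\sigma_n$ and $\rho^K/e\le v_k\le e\rho^K$. Define $u_n(v)=(H_n(v)-H_n(v^{-k}))/v_k\ge0$. By Lemma~\ref{lem:mix}(c),
\[
\sum_nu_n(v)\le\frac{\gap(v)+H(v)-H(v^{-k})}{v_k}\le(K+1)\iota.
\]
Split the group into classes according to the integers $\lfloor\rho^{-1}\log(v_j/v_k)\rfloor$, for $j\ne k$ in the support. There are at most $(4/\rho)^{K-1}$ classes. Let $S$ contain one member of each. If $v$ is in the class of $v'\in S$, then $v/v_k$ and $v'/v'_k$ agree coordinatewise up to a factor $e^{\rho}$. Homogeneity and monotonicity of $H_n$ give
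\[
u_n(v)\le u_n(v')+(e^\rho-e^{-\rho})\frac{H_n(v')}{v'_k}\le u_n(v')+3e\rho^{1-K}\sigma_n.
\]
Take $w_n=3e^2\sigma_n+e\rho^{K-1}\sum_{v'\in S}u_n(v')$. Then $\sum_nw_n\lesssim1$, $H_n(v)\le w_n$, and $u_n(v)\le\rho^{1-K}w_n/e\le v_k^{1/K-1}w_n$, as required.

\emph{Proof of (b).} Suppose $f^1_n(i,k)>0$. This entry cannot be lowered. By compactness, $f^1$ therefore satisfies \eqref{eq:cert} with equality at some $x$ with $x_n=i$ and some $v\in V_\eps$ with $v_k\ge\eps$. Then $i$ attains the minimum in $H_n(v)$, and $\gap(v)\le K\iota\eps$. So $(v,k)$ is nearly tight, and
\[
f_n(i,k)=\frac{H_n(v)-\ip{f_n(i)}{v^{-k}}}{v_k}\le u_n(v)\le\eps^{1/K-1}w_n=w_n/\lambda.
\]
The remaining entries of $f$ equal $K\iota\eps$ for $n=1$ and $0$ otherwise. Adding $K\iota$ to $w_1$ and $1/N$ to every weight covers these entries and makes the weights positive.
\end{proof}

Fix this certificate and these weights. By Lemma~\ref{lem:mix}(a,b) and \eqref{eq:phi} with $a=1$, every $p\in\cP$ satisfies $p_kF_k(x)\le g(x,p)+\iota p_k$. With Lemma~\ref{lem:regular}(b), this gives
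\begin{equation}\label{eq:crude}
\sum_n\frac{p_kf_n(x_n,k)^2}{w_n}\le\frac{p_kF_k(x)}\lambda\le\frac{g(x,p)+\iota p_k}\lambda.
\end{equation}

\paragraph{Profiles with small slack are close.}
The next lemma is the central step. It uses the fact that \eqref{eq:cert} holds for every hybrid of two profiles, whether or not the hybrid ever occurs. If two profiles with small slack differed much, some hybrid would have both small slack and a very small loss on outcome $k$. Mixability forbids this.

\begin{lemma}\label{lem:variance}
Let $p,p'$ lie in the same cell, let $x,x'$ be profiles, and put $s=g(x,p)+g(x',p')+\eps$. For every $k$,
\[
\sum_n\frac{p_k\big(f_n(x_n,k)-f_n(x_n',k)\big)^2}{w_n}\lesssim\frac s\lambda.
\]
\end{lemma}

\begin{proof}
Write $\delta_n=f_n(x_n,k)-f_n(x'_n,k)$. Since $p_k\le ep'_k$, by symmetry it suffices to sum over the indices with $\delta_n>0$. If $p_k\le s$, the claim follows from \eqref{eq:crude}.

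Assume $p_k>s$. Then Lemma~\ref{lem:regular}(c) applies to $p$, and $F_k(x)\le1+\iota$. Put
\[
\rho=p_k^{1/K},\qquad a=\sqrt{s/p_k}<1,\qquad\alpha_n=p_k\delta_n/w_n.
\]
We must bound $\sum_n\alpha_n\delta_n$. Note that $r=\eps/\lambda\le s/\lambda$. Also $\rho a\le s/\lambda$, because
\[
(\rho a)^2=s\,p_k^{2/K-1}\le s\,\eps^{2/K-1}=sr/\lambda\le(s/\lambda)^2.
\]
Let $\gamma_n=\ip{f_n(x_n)}p-H_n(p)\ge0$, and define $\gamma'_n$ in the same way from $(x',p')$. Then $\sum_n\gamma_n\le g(x,p)$ and $\sum_n\gamma_n'\le g(x',p')$. Moreover,
\[
p_k\delta_n\le p_kf_n(x_n,k)\le\gamma_n+H_n(p)-H_n(p^{-k})\le\gamma_n+\rho w_n.
\]
So indices with $\alpha_n>2\rho$ have $p_k\delta_n\le2\gamma_n$. As $\delta_n/w_n\le1/\lambda$, they contribute at most $2s/\lambda$. Indices with $\alpha_n\le r$ contribute at most $rF_k(x)\lesssim s/\lambda$.

The other indices are covered by $O(\log T)$ sets $I=\{n:\alpha<\alpha_n\le2\alpha\}$ with $r\le\alpha\le2\rho$. Fix one such set and let $\Phi=\sum_{n\in I}\delta_n$, so that $\sum_{n\in I}w_n\le p_k\Phi/\alpha$. Let $x''$ agree with $x'$ on $I$ and with $x$ elsewhere. Since $p$ and $p'$ share a cell and $H_n(p)\le w_n$,
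\[
\ip{f_n(x_n')}p\le e^r\big(\gamma'_n+H_n(p')\big)\le e\gamma_n'+e^{2r}H_n(p)\le\ip{f_n(x_n)}p+e\gamma'_n+7rw_n.
\]
Hence $g(x'',p)\le3s+7rp_k\Phi/\alpha$. Lemma~\ref{lem:mix}(a) and \eqref{eq:phi} give
\[
F_k(x)-\ell_k(p)\le2a,\qquad\ell_k(p)-F_k(x'')\le\sqrt{2g(x'',p)/p_k}.
\]
The two left sides add up to $\Phi$. Therefore $\Phi\le5a+\sqrt{14r\Phi/\alpha}$, which implies $\Phi\le10a+14r/\alpha$. The set $I$ contributes at most $2\alpha\Phi\le40\rho a+28r\le68s/\lambda$.
\end{proof}

\paragraph{Regret to the certificate.}
Work on the event of Lemma~\ref{lem:tests}. Put $z_t=F(x_t)-\ell(p_t)$, $g_t=g(x_t,p_t)=\ip{z_t}{p_t}$ and $G=\sum_tg_t$. Then
\begin{equation}\label{eq:regret}
L_T-\ip fc=\sum_k\sum_tz_{t,k}\,\xi_{t,k}-G.
\end{equation}
For fixed $k$, write $a_{t,n}=f_n(x_{t,n},k)$ and split
\[
z_{t,k}=\sum_n(a_{t,n}-\overline{a_{t,n}})+\big(\overline{\ell_k(p_t)}-\ell_k(p_t)\big)+\overline{z_{t,k}}.
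\]
Each of the three terms is controlled by the corresponding family of tests.

\emph{First term.} Rounding a function $\theta:[m]\to[0,1]$ down to multiples of $1/T$ changes each bet by at most $1/T$. So the inequality of Lemma~\ref{lem:tests} holds for every such $\theta$, with additive term $\tilde O(D)$. Apply it to $\theta=\beta\lambda f_n(\cdot,k)/w_n$, where $\beta\in(0,1]$ is chosen below. Multiplying by $w_n/(\beta\lambda)$ and summing over $n$ gives
\[
\sum_t\sum_n(a_{t,n}-\overline{a_{t,n}})\xi_{t,k}\le\beta\lambda\sum_t\sum_n\frac{p_{t,k}(a_{t,n}-\overline{a_{t,n}})^2}{w_n}+\frac{\tilde O(D)}{\beta\lambda}.
\]
Outside epoch $0$, Jensen's inequality and Lemma~\ref{lem:variance} bound the inner sum on the right by $\tilde O((g_t+\overline{g_t}+\eps)/\lambda)$. In epoch $0$ we use \eqref{eq:crude} and \eqref{eq:warm}. Epoch lengths at most double, so $\sum_t\overline{g_t}\le2G$. The right side is therefore $\tilde O(\beta G+T\eps/\beta)$. For a suitable $\beta$ with $1/\beta\lesssim1$, its sum over $k$ is at most $G/2+\tilde O(T\eps)$.

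\emph{Second term.} Let $p,p'$ share a cell, and put $z=\ell_k(p')-\ell_k(p)$. Lemma~\ref{lem:mix}(a) with $u=\ell(p')$ gives $p_k\varphi(z)\le(e^{2r}-1)H(p)\lesssim r$. Since $|z|\le\iota$, \eqref{eq:phi} with $a=|z|/(2\iota)$ gives $z^2\le4\iota\varphi(z)$. Thus $p_kz^2\lesssim r$. By the second family of tests, Jensen's inequality and \eqref{eq:warm},
\[
\sum_t\big(\overline{\ell_k(p_t)}-\ell_k(p_t)\big)\xi_{t,k}\le\tilde O\big(\lambda(Tr+1/\lambda)+1/\lambda\big)=\tilde O(T\eps).
\]

\emph{Third term.} Consider an epoch $E$ with index $j\ge1$ and predecessor $E'$. On $E$, the average $\overline{z_{t,k}}$ is a constant $\bar z$. The third family of tests gives $|\sum_{t\in E}\xi_{t,k}|\le2\sqrt{\Lambda\mu_j}$. Apply \eqref{eq:phi} with $a=8e\sqrt{\Lambda/\mu_j}\le1$:
\[
\bar z\sum_{t\in E}\xi_{t,k}\le\frac{\mu_j}{4e}\varphi(\bar z)+16e\Lambda\le\frac12\sum_{t\in E'}p_{t,k}\,\varphi(z_{t,k})+16e\Lambda.
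\]
The last step uses Jensen's inequality, $|E'|\,p_k^{\max}=\mu_j/2$ and $p_{t,k}\ge p_k^{\max}/e$. There are $\tilde O(J)$ nonempty epochs, and $\sum_kp_{t,k}\varphi(z_{t,k})\le g_t$ by Lemma~\ref{lem:mix}(a). Summed over epochs and outcomes, the third term contributes at most $G/2+\tilde O(1/\lambda)$.

Substituting the three bounds into \eqref{eq:regret} cancels $G$. By Lemma~\ref{lem:regular}(a), $L_T\le U_T+\tilde O(T\eps)$. Outside the event of Lemma~\ref{lem:tests} we still have $L_T\le T\iota$, which adds at most $\iota$ to the expectation. This proves Theorem~\ref{thm:mixable}.\qed

\section{Conclusion}

The best single forecaster is not the limit of what calibeating can achieve at a cost logarithmic in $N$. A learner can attain the pooled refinement, which is the strongest benchmark that the individual records support. For bounded losses the worst-case rate is essentially unchanged, and for the Brier and log losses the optimal exponent of $T$ is $\frac{K-1}{2K-1}$. Treating each $j$-tuple of forecasters as one forecaster gives a sequence of stronger benchmarks, with $D=m^j+j\log N$, that ends at the joint refinement.

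Three questions remain. For mixable losses and $K\ge3$, we do not know the optimal dependence on $m$ and $N$. As stated, Algorithm~\ref{alg:mixable} runs in polynomial time only when $K$ and $m$ are fixed, and an algorithm as fast as Algorithm~\ref{alg:bounded} would be preferable. Finally, we do not know whether the iterated logarithm in Theorem~\ref{thm:bounded} is needed.

\appendix

\section{Omitted Proofs in Section~\ref{sec:benchmark}}
\label{app:benchmark}

\subsection{Proof of Theorem~\ref{thm:best}}

Fix the records $c$ of a run, and let $\pi$ satisfy $c^\pi=c$ and $R(\pi)=U(c)$.

Suppose first that $B_T$ is concave. Draw the pairs $(x_t,y_t)$ independently from $\pi/T$. Every learner has expected loss at least $R(\pi)$, and the random records $\hat c$ have mean $c$. By Jensen's inequality, $B_T(c)\ge\E B_T(\hat c)\ge R(\pi)$.

In general, round the entries of $\pi$ down. For each outcome, the leftover counts are integers with the same total for all forecasters, so they can be matched into profiles. This gives an integer table $\pi'$ with records $c$ and $\|\pi'-\pi\|_1\le2Km^N$. Present its $T$ pairs in uniformly random order. Every order has records exactly $c$.

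Let $\pi^j$ be the table of the last $j$ pairs. When $j$ rounds remain, the next pair has conditional law $\pi^j/j$, so the learner's conditional expected loss is at least $R(\pi^j/j)$. The variance bound for sampling without replacement gives $\E\|\pi^j/j-\pi'/T\|_1\le\sqrt{Km^N/j}$. Since $R$ is uniformly continuous on tables of mass one,
\[
B_T(c)\ge\sum_{j=1}^T\E R(\pi^j/j)\ge R(\pi)-o(T),
\]
uniformly in $c$.\qed

\section{Omitted Proofs in Section~\ref{sec:bounded}}
\label{app:bounded}

\subsection{Proof of Theorem~\ref{thm:expK}}

Let $s=\lfloor K/16\rfloor$. Set $\ell_k(p)=0$ if $k$ is among the $s$ largest coordinates of $p$, with ties broken by index, and $\ell_k(p)=1$ otherwise. This loss is proper, and $H(v)=0$ whenever $v$ has at most $s$ nonzero coordinates.

A random $2s$-subset of $[K]$ shares at least $s$ elements with a fixed $2s$-subset with probability at most $\binom{2s}s(2s/K)^s<2^{-s}$. So we can greedily choose $2s$-subsets $B_1,\dots,B_T$ whose pairwise intersections have fewer than $s$ elements. Draw the outcomes independently, with $y_t$ uniform on $B_t$.

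There is one forecaster for each set $A\subseteq[K]$ of size $s+1$. In round $t$ it reports a special value $*$ if $A\subseteq B_t$, and otherwise the least element of $A\setminus B_t$. The reports do not depend on the outcomes, so every learner has expected loss at least $T/2$.

When forecaster $A$ reports $k\in A$, the outcome is not $k$. It reports $*$ at most once. Hence none of its record vectors is positive on all of $A$. It follows that no row of a table with these records has $s+1$ positive coordinates. So $U_T=0$ for every realization.\qed

\section{Omitted Proofs in Section~\ref{sec:mixable}}

\subsection{Proofs of \eqref{eq:phi} and Lemma~\ref{lem:mix}}
\label{app:mix}

The first inequality in \eqref{eq:phi} follows from the exponential series, and it implies the second for $z\le0$. For $z\ge0$, we have $az-\varphi(z)\le a+(1-a)\log(1-a)\le a^2$.

For the lemma, we start from a standard consequence of mixability (see \cite{CKZV10}). Let $v\in\Delta_K$, and apply mixability to the distribution with mass $1-\theta$ on $p$ and $\theta$ on $v$. By properness, the resulting prediction is no better than $p$ when $y\sim p$. Hence $\sum_kp_k\log(1-\theta+\theta e^{\ell_k(p)-\ell_k(v)})\le0$. Dividing by $\theta$ and letting $\theta\downarrow0$ gives $\sum_kp_ke^{\ell_k(p)-\ell_k(v)}\le1$. Jensen's inequality then yields
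\begin{equation}\label{eq:KL}
\ip{\ell(p)}v\le H(v)+\KL(v\|p).
\end{equation}

For (a), take $v_k\propto p_ke^{\ell_k(p)-u_k}$. Then
\[
\log\sum_kp_ke^{\ell_k(p)-u_k}=\ip{\ell(p)-u}v-\KL(v\|p)\le0,
\]
which rearranges to the claim. For (b), take $v=e_k$ in \eqref{eq:KL}.

For (c), let $v,v'\ge0$ with $0<|v'|\le1$, and let $p=(1-\theta)v'/|v'|+\theta\mathbf 1/K$ with $\theta\in(0,1)$. By \eqref{eq:KL} and (b),
\[
H(v)\le\ip{\ell(p)}v\le H(v')+\log\frac1{1-\theta}+|v-v'|\log\frac K\theta.
\]
For $v'=0$ the same bound holds with $p$ uniform. This proves continuity, and $\theta=1/T$ gives the stated inequality.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

We draw the outcomes from distributions known to the learner, and show that $U_T$ is smaller in expectation than the Bayes loss. Constants may depend on $K$. Adding forecasters cannot increase $U_T$, so it suffices to use at most $N$ of them.

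Let $d=K-1$, and identify points of $\Delta_K$, including outcomes, with their first $d$ coordinates. For both losses, $H(p)=\sum_{k\le K}h(p_k)$ with $h''\le-1$ on $(0,1]$, where $p_K=1-\sum_{k\le d}p_k$. For a small $r>0$, chosen separately in each part, let
\[
P=r\Z^d\cap[\tfrac1{2K},\tfrac1K]^d,\qquad\text{so that }|P|=\Theta(r^{-d}).
\]
Fix a sequence $z_1,\dots,z_T$ that visits the points of $P$ as equally often as possible, and draw $y_t\sim z_t$ independently. The forecasts will not depend on the outcomes. Hence every learner has $\E L_T\ge\sum_tH(z_t)$, and it remains to bound $\E U_T$ from above.

\paragraph{Concave ridge functions.}
Let $\pi$ attain $U_T$, and let $\nu$ be the measure that puts mass $|\pi(x)|$ at $\pi(x)/|\pi(x)|$ for each nonzero row. Then $U_T=\int H\,d\nu$. Call a set $S$ of rounds \emph{visible} if it is the set of rounds in which some forecaster's value lies in some subset of $[m]$. Since $\pi$ has the true records, every affine function $a$ and every visible $S$ satisfy
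\begin{equation}\label{eq:hinge}
\int a\,d\nu=\sum_ta(y_t),\qquad\int\min\{0,a\}\,d\nu\le\sum_{t\in S}a(y_t).
\end{equation}
For the inequality, bound $\min\{0,a\}$ by $a$ on the rows where that forecaster's value lies in the subset, and by $0$ on the other rows.

In both parts, all sets $\{t:a(z_t)<0\}$ with $a$ affine will be visible. Define the linear functional
\[
\Tan(G)=\sum_t\big(G(z_t)+\ip{\nabla G(z_t)}{y_t-z_t}\big).
\]
Suppose $G=\gamma\circ a$, where $a$ is affine and $\gamma$ is continuous and concave on a compact interval containing $a(\Delta_K)$, with finite slope at the right endpoint. We call $G$ a \emph{concave ridge function}. Such a $\gamma(s)$ is an affine function plus the integral of $\min\{0,s-\tau\}$ over $\tau$ against the nonnegative measure $-\gamma''$. Applying \eqref{eq:hinge} with $S=\{t:a(z_t)<\tau\}$ and integrating gives
\begin{equation}\label{eq:ridge}
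\int G\,d\nu\le\Tan(G),
\end{equation}
where the right derivative of $\gamma$ is used at kinks. Consequently, $U_T\le\Tan(\tilde H)$ whenever $\tilde H\ge H$ is a sum or mixture of concave ridge functions.

\paragraph{Proof of (a).}
Let $r=(\log T/T)^{1/(2d+1)}$. For each subset of $P$ cut out by an open halfspace, include a forecaster that reports whether $z_t$ lies in it. By Sauer's lemma there are at most $(|P|+1)^{d+1}\le T^K$ forecasters.

For $z\in P$, let $X_z=\sum_{t:\,z_t=z}\ip{e_1}{y_t-z}$ and $s_z=\E\sgn X_z-\sgn X_z$. The variables $s_z$ are independent, centered, and bounded by $2$ in absolute value. Each $X_z$ is a centered binomial with success probability in $[\frac1{2K},\frac1K]$, so for a constant $c_1>0$,
\[
\E\, s_zX_z=-\E|X_z|\le-c_1\sqrt{T/|P|}.
\]

Let $\psi(v)$ be $v_1$ times a smooth cutoff with values in $[0,1]$ that equals $1$ near the origin and is supported in $\|v\|_2<\frac12$. For a small constant $c_0>0$, set $\alpha=c_0\sqrt{|P|/T}$ and
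\[
\Psi(p)=\alpha r\sum_{z\in P}s_z\,\psi\Big(\frac{p-z}r\Big),\qquad
\tilde H(p)=H(p)+\tfrac18\dist(p,r\Z^d)^2+\Psi(p)+8\alpha^2.
\]
The bumps have disjoint supports, so $|\Psi(p)|\le2\alpha\dist(p,r\Z^d)$. Completing the square gives $\tilde H\ge H$. At $z\in P$ we have $\tilde H(z)=H(z)+8\alpha^2$ and $\nabla\tilde H(z)=\nabla H(z)+\alpha s_ze_1$. Therefore
\begin{equation}\label{eq:gain}
\E\Tan(\tilde H)\le\sum_tH(z_t)-(c_0c_1-8c_0^2)|P|.
\end{equation}

It remains to decompose $\tilde H$ into concave ridge functions. Let $du$ be the uniform probability measure on the unit sphere of $\R^d$. Fourier inversion in polar coordinates gives
\[
\psi(v)=\int\psi_u(\ip uv)\,du,\qquad\psi_u(s)=C_d\operatorname{Re}\int_0^\infty\tau^{d-1}\hat\psi(\tau u)e^{\mathrm i\tau s}\,d\tau.
\]
Since $\hat\psi$ is a Schwartz function, $\psi_u''(s)$ is bounded and Lipschitz in $(u,s)$. One integration by parts shows that $|\psi_u''(s)|=O(1/(1+|s|))$, uniformly in $u$. Thus $\Psi(p)=\int\Psi_u(\ip up)\,du$ for smooth functions $\Psi_u$ with
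\[
\Psi_u''(s)=\frac\alpha r\sum_{z\in P}s_z\,\psi_u''\Big(\frac{s-\ip uz}r\Big).
\]
By a volume comparison, a slab of width $r$ contains $O(r^{1-d})$ points of $P$. Summing over slabs gives $\sum_z\psi_u''((s-\ip uz)/r)^2=O(r^{1-d})$.

Apply Hoeffding's inequality and a union bound on a $T^{-2}$-net of the pairs $(u,s)$ with $|s|\le1$. With probability at least $1-T^{-2}$, at every point of the net,
\[
|\Psi_u''(s)|=O\big(\alpha r^{-(d+1)/2}\sqrt{\log T}\big)=O(c_0).
\]
The Lipschitz constant of $\Psi_u''(s)$ in $(u,s)$ is $O(r^{-d-2})=O(T)$. So for small $c_0$ and large $T$, this event implies $|\Psi_u''(s)|\le\frac12$ for all $u$ and all $|s|\le1$. Using $\|p\|_2^2=d\int\ip up^2du$, write
\begin{align*}
\tilde H(p)={}&\sum_{k\le d}\Big(h(p_k)+\tfrac18\dist(p_k,r\Z)^2+\tfrac14p_k^2\Big)+h(p_K)+8\alpha^2\\
&+\int\Big(\Psi_u(\ip up)-\tfrac d4\ip up^2\Big)du.
\end{align*}
The functions $\dist(s,r\Z)^2-s^2$ and $h(s)+\frac38s^2$ are concave. Hence on this event every term is a concave ridge function, and $U_T\le\Tan(\tilde H)$. Outside the event, both $U_T$ and $|\Tan(\tilde H)|$ are $O(T)$. Taking $c_0\le c_1/16$ in \eqref{eq:gain}, we conclude that
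\[
\E[L_T-U_T]=\Omega(|P|)=\Omega\big((T/\log T)^{\frac d{2d+1}}\big).
\]
Some fixed outcome sequence is at least as bad for the learner, which proves (a).

\paragraph{Proof of (b).}
Here $d=1$. Let $r=c_2(D/T)^{1/3}$ for a small constant $c_2>0$, and put $B=\max\{m-2,\lfloor\log_2(N/|P|)\rfloor\}$. For large $T$ we have $|P|\le\sqrt N$, so $B=\Theta(D)$. Split the rounds at each $z\in P$ into $B$ blocks of nearly equal size. The blocks are nonempty when $D/T$ is small enough.

If $B=m-2$, use one forecaster for each $z\in P$. It reports whether $z_t<z$ or $z_t>z$, and it reports the block when $z_t=z$. Otherwise, use one binary forecaster for each $z\in P$ and each set of blocks at $z$. It flags the rounds in those blocks and the rounds with $z_t<z$. In both cases there are at most $N$ forecasters, and the union of $\{t:z_t<z\}$ with any set of blocks at $z$ is visible.

The function $\tilde H(p)=H(p)+\frac18\dist(p,r\Z+r/2)^2$ is concave and dominates $H$. At each $z\in P$ it equals $H(z)+r^2/32$, and $-\tilde H''$ has an atom of mass $r/4$. For a block $b$, let $X_b=\sum_{t\in b}(y_t-z_t)$. Repeat the derivation of \eqref{eq:ridge}, but for the atom at $z$ add to $S$ all blocks at $z$ with $X_b<0$. This gives
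\[
U_T\le\Tan(\tilde H)-\frac r4\sum_b(-X_b)_+.
\]
Each of the $B|P|$ blocks has $\E(-X_b)_+=\Omega(\sqrt{T/(B|P|)})$. Hence
\[
\E[L_T-U_T]\ge\Omega(\sqrt{TrD})-Tr^2/32,
\]
which is $\Omega(T^{1/3}D^{2/3})$ when $c_2$ is small enough.\qed

\end{document}
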